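# One Round to Spare: Sharp Steepness Thresholds for Lag-weighted Gossip under Client Outages

Claude

*Autonomous unpublished manuscript*

## Abstract

Lag-weighted gossip protects decentralised learning from client outages by discounting each model according to the progress it has missed. Its guarantees compare a receiver with its freshest candidate, and do not say how fast that candidate advances. We determine when this speed stays bounded away from zero on dense networks, and find a phase transition. A log-concave discount kernel retains a fixed fraction of full speed under all non-negatively correlated two-state outage chains if and only if its centroid is below one round. For the rules of Wang, Xiao and Anagnostopoulos, the critical discount is exactly $\gamma=1/e$ and the critical cut margin is exactly $L=2$. Beyond these values, rare availability reduces a rule to a constant multiple of the speed of plain averaging, and we identify the constant. For geometric discounting we also find the exact worst-case speed, a discontinuous transition under bursty outages, and a tight bound for finite networks that run forever. Discounting by age has no such transition, so on dense networks ages can beat lags by an unbounded factor.

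## 1 Introduction

In decentralised federated learning, clients alternate between averaging with their neighbours and training on private data. A client that goes offline misses training, and averaging later spreads its deficit to others. Wang, Xiao and Anagnostopoulos (2026a) track this deficit with one scalar, the *effective lag*. Their Self-inclusive Freshness-weighted Gossip (SFG) family weights each candidate by a kernel of its lag in excess of the smallest lag $\ell_{\min}$. SFG-L uses a geometric discount $\gamma$, and SFG-Cut uses a hard margin $L$. They argue for steep kernels and recommend $\gamma\in[0.2,0.5]$ or $L\in\{1,2\}$ on empirical grounds.

**The freshest model falls behind too.** The SFG guarantees keep a receiver within a constant of $\ell_{\min}$. But $\ell_{\min}$ is itself produced by the rule, and this creates a feedback loop. If the network gains $v$ rounds of progress per round, an outage of $\tau$ rounds creates a relative lag of only $v\tau$. In a slow network, old models therefore look almost fresh. They receive more weight, which slows the network further. We call this *lag compression*.

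**This paper.** We ask when lag compression stalls a network. Picture candidates spread evenly behind the freshest one. An aggregation then gives up as many rounds as the centroid of the kernel, and training returns one round. We prove that this comparison gives the exact threshold, although the true dynamics is nonlinear and need not spread the candidates evenly.

**Contributions and evidence.** The first four results concern the limit of large degree, on any topology. The last lets time grow before the network does.

- **A sharp criterion** (Theorem 2). A log-concave kernel keeps its speed bounded away from zero exactly when its centroid is below one. Otherwise the speed collapses, at a rate we quantify.
- **The exact worst case of SFG-L** (Theorem 3). Over all outage processes with a non-increasing age law, the infimum of its speed is the largest root of $v=1-\gamma^v$.
- **A reversal between ages and lags** (Corollary 4). The same discount applied to ages always has speed at least $1-\gamma$.
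- **A jump under bursty outages** (Theorem 5). With long outages and sessions of mean length $b>1$, the limiting speed jumps from $0$ to $1$ at $\ln(1/\gamma)=(\sqrt b-\sqrt{b-1})^2$.
- **Finite networks** (Theorem 6). Among dense regular graphs run forever under independent outages, the complete graph is asymptotically the slowest for SFG-L.

The proofs are in Appendix A, after the references.

## 2 Related work

**Staleness-aware aggregation.** The closest work is Wang et al. (2026a). The effective lag, its interpretation as a count, the rules and the case for steepness are theirs. They bound the error of an aggregation relative to $\ell_{\min}$, and leave a principled choice of margin open. Their follow-up evaluates SFG-L on language models at $\gamma=0.5$ (Wang et al., 2026b). Inherited update counts come from gossip learning (Hegedűs et al., 2019), and the hard margin comes from limited merging (Danner et al., 2023). The age of gossip (Yates, 2021) describes networks that copy the freshest version and do not average.

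**Speeds of synchronising particles.** Counts behave like particles that advance and pull on one another. Mean-field limits and travelling waves of such systems were studied by Balázs et al. (2014), and Baryshnikov and Stolyar (2023) determine the limiting speed when particles jump to the positions of leaders. The latter analysis uses monotonicity in the initial configuration. Lag weighting lacks this property, because improving a stale candidate can admit it to the average and lower the result. A related defect of softmax averages is known in reinforcement learning (Asadi and Littman, 2017).

**Frequency-domain stability.** Our main proof borrows the multiplier idea of Popov (1961) and Zames and Falb (1968). Exponential reweighting is a standard way to extract rates from such arguments (Boczar et al., 2017). We prove all the inequalities we need.

**Positioning.** To our knowledge, no published work gives the long-run speed of a lag-weighted rule or a critical steepness. Our results locate the boundary behind the advice to discount steeply.

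## 3 Problem setting

**Clients and counts.** We use the protocol of Wang et al. (2026a) on an undirected graph with $N$ clients. Client $i$ has effective lag $\ell_i^t$ and *count* $n_i^t=t-\ell_i^t$, with $n_i^0=0$. An offline client keeps its count. For an available client, the candidate set $S_i$ consists of itself and its available neighbours, and

$$
n_i^{t+1}=1+\sum_{j\in S_i}w_{ij}\,n_j^t,\qquad w_{ij}\propto c(n_j^t)\,h\Big(\max_{l\in S_i}n_l^t-n_j^t\Big),\qquad \sum_{j\in S_i}w_{ij}=1. \tag{1}
$$

The count weight is either $c\equiv1$ or $c(n)=1+n$.

**Kernels.** A *kernel* is a non-increasing, log-concave function $h:[0,\infty)\to[0,1]$ that is positive near $0$ and has $h(0)=1$. Its *centroid* is

$$
\bar h=\frac{\int_0^\infty z\,h(z)\,dz}{\int_0^\infty h(z)\,dz}.
$$

- SFG-L has $c\equiv1$ and $h(z)=\gamma^z=e^{-\beta z}$, with $0<\gamma<1$. Its centroid is $1/\beta$.
- SFG-Cut has $c(n)=1+n$ and $h=\mathbf 1_{[0,L]}$. Its centroid is $L/2$.
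- Plain averaging (DFedAvg) has $c\equiv h\equiv1$, and we set $\bar h=\infty$. Every other kernel decays at least exponentially.

**Outages.** The availability processes are stationary, indexed by $t\in\mathbb Z$, and independent and identically distributed across clients. The *age* of a client is the number of consecutive rounds it has just spent offline. The *age law* $(\pi_\tau)_{\tau\ge0}$ is the distribution of the age of an available client. We always assume that $\pi$ is non-increasing.

In a *two-state chain*, an offline client returns with probability $p>0$ and an available client leaves with probability $q>0$. We require $p+q\le1$, which means non-negative correlation. With $\bar p=1-p$,

$$
\pi_\tau\propto p\,\bar p^{\,\tau}+\sigma\mathbf 1[\tau=0],\qquad \sigma=\bar p/q-1\ge0. \tag{2}
$$

The case $\sigma=0$ is that of *i.i.d. outages* with availability $p$. Mixtures of chains also have non-increasing age laws. They cover heterogeneous rates and heavy-tailed outages.

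**Metric.** We study the *speed* $n_i^t/t$, which equals $1$ without outages. In the dynamic staleness model of Wang et al., the mean squared persistent error is $\delta^2$ times the sum of squares of $t$ missed fractions. These lie in $[0,1]$ and add up to $\ell_i^t$. At speed $v$, the error therefore lies between $\delta^2(1-v)^2t$ and $\delta^2(1-v)t$. A speed near zero means nearly the persistent error of a model that never trained.

## 4 What a kernel needs on a dense network

### 4.1 The dense limit

When neighbourhoods are large, all clients that train in the same round obtain nearly the same count. This leads to the recursion $m_s=0$ for $s\le0$ and

$$
m_{t+1}=1+\frac{\sum_{\tau\ge0}\pi_\tau\,c(m_{t-\tau})\,h(m_t-m_{t-\tau})\,m_{t-\tau}}{\sum_{\tau\ge0}\pi_\tau\,c(m_{t-\tau})\,h(m_t-m_{t-\tau})}. \tag{3}
$$

**Proposition 1 (Dense limit).** *Take any graphs with $N\to\infty$ whose minimum degrees satisfy $d/\ln N\to\infty$. Suppose that $h$ is continuous at $m_t-m_s$ whenever $t\ge2$ and $s<t$. Then, for each $t$, the maximum of $|n_i^{t+1}-m_{t+1}|$ over clients available in round $t$ tends to $0$ in probability.*

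*The continuity condition always holds for SFG-L. For a cut with any fixed margin, it holds for almost every two-state chain, and for all but countably many $p$ under i.i.d. outages.*

Write $\underline v$ and $\overline v$ for the lower and upper limits of $m_t/t$, and $v$ when they agree. We call a rule **outage-proof** if the infimum of $\underline v$ over all two-state chains is positive.

Large degree is necessary for any such guarantee. Under i.i.d. outages and maximum degree $d$, bounding an average by its largest term gives

$$
\max_i\mathbb E\,e^{\theta n_i^t}\le\big(1+e^\theta(p+dp^2)\big)^t,\qquad\theta>0.
$$

If $p+dp^2<1$, choosing $e^{-\theta}=p+dp^2$ bounds the expected speed by $\ln2/\theta$. At fixed degree, this vanishes as $p\to0$ for every kernel.

### 4.2 Keep the centroid below one round

**Theorem 2 (Centroid threshold).** *Let $h$ be a kernel, with either count weight. The rule is outage-proof if and only if $\bar h<1$. More precisely:*

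*(i) If $\bar h<1$, there is $v_0(h)>0$ such that $\underline v\ge v_0(h)$ for every two-state chain.*

*(ii) If $\bar h\ge1$, let $\alpha\in[0,1]$ be the unique root of $\int_0^\infty(1-z)h(z)e^{-\alpha z}dz=0$. Under i.i.d. outages,*

$$
\alpha\overline v+\overline v^{\,2}/4\le\ln(1/\bar p).
$$

*As $p\to0$, both $\underline v/p$ and $\overline v/p$ tend to $1/\alpha$, where $1/0=\infty$.*

Thus **SFG-L is outage-proof exactly when $\gamma<1/e$, and SFG-Cut exactly when $L<2$.** A client training alone has speed $p$, and so does DFedAvg. Above the threshold, lag weighting improves on this only by the factor $1/\alpha$. Below it, the improvement is of order $1/p$. At the threshold, $\alpha=0$ and the speed is $O(\sqrt p)$.

Part (i) is the difficult direction, because it must exclude slow trajectories that bunch and oscillate. Its proof rests on a sum-of-squares identity, which shows that the worst spatial frequency is zero. Evenly spread candidates are the critical case.

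> **Principle (Leave a round to spare).** Choose a lag kernel whose centroid is smaller than the progress made in one round of training.

### 4.3 Ages versus lags

Let $\zeta(\beta)$ be the largest root in $[0,1]$ of $\zeta=1-e^{-\beta\zeta}$. It is positive exactly when $\beta>1$.

**Theorem 3 (Exact speed of SFG-L).**

*(i) Under i.i.d. outages, $m_{t+1}-m_t$ converges to the unique root $v_*\in(0,1)$ of*

$$
v_*=1-\bar p\,\gamma^{\,v_*}. \tag{4}
$$

*(ii) For every non-increasing age law, $\underline v\ge\zeta(\beta)$. This is best possible, since $v_*\to\zeta(\beta)$ as $p\to0$.*

**Corollary 4 (Reversal).** *Consider the age-based member of the SFG family, which weights a model last trained $\tau$ rounds ago by $\gamma^\tau$. Its dense-limit speed is at least $1-\gamma$ for every non-increasing age law. Under i.i.d. outages it equals $1-\bar p\gamma$, which exceeds $v_*$. If $\gamma\ge1/e$, the ratio of the two speeds diverges as $p\to0$.*

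The two speed formulas differ only in the exponent of $\gamma$, which expresses lag compression. One round offline always adds one to a relative age, but it adds only $v_*$ to a relative lag.

### 4.4 Bursty outages

**Theorem 5 (A discontinuous transition).** *Run SFG-L under a two-state chain with fixed mean session length $b=1/q>1$, and let the mean outage length $1/p$ tend to infinity. Put*

$$
\beta_c(b)=\big(\sqrt b-\sqrt{b-1}\big)^2 .
$$

*(i) If $\beta\le\beta_c(b)$, then $\overline v=O(p)$.*

*(ii) If $\beta>\beta_c(b)$, then $\underline v\to1$.*

Collapse is therefore not peculiar to i.i.d. outages. With $b=2$, half of all candidates trained in the previous round, yet $\gamma=0.85$ stalls the network while $\gamma=0.84$ runs at nearly full speed. As $b\to1$, the threshold returns to $\gamma=1/e$.

### 4.5 Finite networks that run forever

Proposition 1 lets the degree grow before time does. For SFG-L we can reverse this order.

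**Theorem 6 (The complete graph is slowest).** *Fix $\gamma$ and $p$, and run SFG-L under i.i.d. outages on connected $d$-regular graphs with $N\to\infty$ and $d/\ln N\to\infty$. Then*

$$
\liminf_{N\to\infty}\ \min_i\ \liminf_{t\to\infty}\ \mathbb E\,n_i^t/t\ \ge\ v_* .
$$

*On complete graphs, the lower and upper limits in $t$ both converge to $v_*$.*

No expansion or diameter assumption is needed. Formula (4), and with it the threshold $1/e$, thus describes the long-run worst case over dense regular networks.

## 5 The SFG family revisited

Table 1 evaluates the results. Its decimals are rounded solutions of the equations above.

**Table 1. Dense-limit speed under i.i.d. outages as $p\to0$.**

| Rule | Centroid | Speed | Outage-proof |
|---|---|---|---|
| DFedAvg | $\infty$ | $p$ | no |
| SFG-Cut, $L=10$ | $5$ | $\sim1.0005\,p$ | no |
| SFG-Cut, $L=3$ | $1.5$ | $\sim1.40\,p$ | no |
| SFG-L, $\gamma=0.5$ | $1.44$ | $\sim3.26\,p$ | no |
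| SFG-Cut, $L=2$ | $1$ | $\le(2+o(1))\sqrt p$ | no |
| SFG-L, $\gamma=1/e$ | $1$ | $\sim\sqrt{2p}$ | no |
| SFG-L, $\gamma=0.2$ | $0.62$ | $\to0.647$ | yes |
| SFG-Cut, $L=1$ | $0.5$ | bounded below | yes |
| SFG on ages, $\gamma=0.5$ | not applicable | $\to0.5$ | yes |

**Which parameters to use.** Both recommended ranges of Wang et al. contain a critical point. Settings that perform alike in their experiments therefore separate on dense networks with rare participation. When session lengths are unknown, our results favour $\gamma=0.2$ over $\gamma=0.5$, and $L=1$ over $L=2$.

## 6 Discussion and limitations

**When the thresholds matter less.** The values $1/e$ and $2$ are worst cases, attained when sessions last about one round. This is the regime of random client sampling. Longer sessions relax the requirement quickly. By Theorem 5, $\gamma=0.5$ is safe under long outages once $b\ge1.04$. The experiments of Wang et al. use small degrees, and lags help most there when live neighbours are scarce. Corollary 4 concerns the opposite regime and does not conflict with them.

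**Limitations of the theory.** Speed controls the persistent error of a stylised model. We prove nothing about test accuracy and report no experiments. Outages are independent across clients. The constant $v_0(h)$ is not optimised, and the reversed order of limits is treated only for SFG-L.

**Future work.** For the cut, the exact worst-case speed and the threshold at a fixed session length remain open.

## 7 Conclusion

A lag-weighted rule changes the scale on which it measures staleness. On dense networks, this feedback has a sharp outcome. The rule withstands all two-state outage chains precisely when the centroid of its kernel is below one round.

## Appendix A: Proofs

**Notation.** Extend $h$ by zero to negative arguments. Put

$$
k(z)=(1-z)h(z),\qquad H=\int h,\qquad g_t=m_{t+1}-m_t,\qquad \lambda=\ln(1/\bar p).
$$

Log-concavity makes $h$ right-continuous at $0$. It also gives the *ratio property*: for $y\ge0$, the ratio $h(z+y)/h(z)$ is non-increasing in $z\ge0$, with $0/0=0$.

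### A.1 Order and the dense limit

Define $F_t(x)=\sum_\tau\pi_\tau c(m_{t-\tau})k(x-m_{t-\tau})$, and define $E_t(x)$ likewise with $h$ in place of $k$. Recursion (3) says that $g_t=F_t(m_t)/E_t(m_t)$.

**Lemma 7.** *We have $0<g_t\le1$ and $m_t\to\infty$. Moreover, $F_t(x)\ge(m_{t+1}-x)E_t(x)$ for $x\ge m_t$.*

*Proof.* Suppose $m_0<\dots<m_t$. Then $g_t\le1$ by (3). Replacing $m_t$ by $x$ inside $h$ multiplies the weights in (3) by a factor that is non-decreasing in the count, by the ratio property. Unless all weights vanish, their mean count therefore stays at least $m_{t+1}-1$. This is the claimed inequality, and it gives $F_t(m_{t+1})\ge0$ when $g_t>0$.

We have $g_0=1$. If $g_0,\dots,g_t>0$, then

$$
F_{t+1}(m_{t+1})-F_t(m_{t+1})=\sum_\tau(\pi_\tau-\pi_{\tau+1})\big[c(m_{t+1})-c(m_{t-\tau})k(m_{t+1}-m_{t-\tau})\big]>0,
$$

because $k<1$ on $(0,\infty)$. Hence $g_{t+1}>0$. Finally, if $m_t$ were bounded, dominated convergence would give $g_t\to1$, a contradiction. ∎

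**Proof of Proposition 1.** We show by induction on $t$ that a client of age $\tau$ has count $m_{t-\tau}+o(1)$, uniformly over clients and in probability. By Hoeffding's inequality and a union bound, the proportions of the ages $0,\dots,t-1$ and $\ge t$ converge to their values under $\pi$ in all candidate sets simultaneously. Since $\pi_0>0$, each candidate set has maximum count $m_t+o(1)$. Continuity turns (1) into (3). For $t\le1$, all counts are exactly $0$ or $1$, so continuity is not needed.

For a cut with $L<1$, we have $m_t=t$ and the condition holds. For $L\ge1$, ages $0$ and $1$ are always kept. Fix $t\ge2$ and one of the finitely many patterns of counts kept before round $t$. Then $m_t-m_s$ is a rational function of $(p,q)$. On the line $q=\bar p$, the expressions for this pattern satisfy

$$
g_r=1-\bar p\,c(r-1)/c(r)+O(\bar p^{\,2})\qquad(r\ge1,\ \bar p\to0).
$$

So $m_t-m_s$ is non-constant on that line. It equals $L$ at finitely many points of the line, and on a null set of the plane. ∎

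**Two-state chains.** Define $w_0=1$ and

$$
w_s=p\,\bar p^{-s}c(m_s)\quad(s\ge1),\qquad a_t=\sigma\bar p^{-t}c(m_t),
$$

$$
G(x)=\sum_{s\ge0}w_sk(x-m_s),\qquad W(x)=\sum_{s\ge0}w_sh(x-m_s),\qquad U_t=W(m_t)+a_t .
$$

By (2), $F_t(x)$ is a positive multiple of $\sum_{s=0}^tw_sk(x-m_s)+a_tk(x-m_t)$, and similarly for $E_t$. Since $k\le1$ and $a_t$ is non-decreasing, Lemma 7 gives

$$
G(m_t)+a_t=U_tg_t\ge w_t,\qquad G(x)\ge-a_t\quad\text{for all }x\le m_t. \tag{5}
$$

Under i.i.d. outages, $a_t=0$ and the lemma also gives

$$
G(x)\ge(m_{t+1}-x)W(x)\quad\text{for }m_t\le x<m_{t+1}. \tag{6}
$$

In this case we may *tilt by $\alpha\ge0$*, replacing $h(z)$ by $h(z)e^{-\alpha z}$ and $w_s$ by $w_se^{-\alpha m_s}$. This multiplies $G(x)$ and $W(x)$ by $e^{-\alpha x}$, so it preserves (5) and (6).

### A.2 The energy inequality

Write $\hat\phi(\omega)=\int\phi(z)e^{-i\omega z}dz$.

**Lemma 8.** *For an integrable kernel and every real $\omega$,*

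$$
\operatorname{Re}\big[(1+i\omega)\hat k(\omega)\big]\ge\hat k(0)=(1-\bar h)H .
$$

*Proof.* Both sides are linear in $h$, and $h$ is almost everywhere a mixture of indicators $\mathbf 1_{[0,L]}$. For such an indicator and $\omega\neq0$, integration by parts shows that the left side is

$$
1+(L-1)\cos\omega L-\frac{L\sin\omega L}{\omega}+\frac{1-\cos\omega L}{\omega^2}.
$$

With $y=\omega L/2$, this equals

$$
L-\frac{L^2}{2}+\frac{L^2}{2}\Big(\cos y-\frac{\sin y}{y}\Big)^2+\frac{(L-2)^2}{2}\sin^2y .
$$

The first two terms are $\hat k(0)$. ∎

**Lemma 9.** *Let $\bar h<1$. There is $C=C(h)$ with the following property. Whenever $w_t>0$, $a_t\ge0$ and $0<g_t\le1$ satisfy (5), then for every $T$,*

$$
\Sigma:=\sum_{t\le T}w_tU_t\le C\sum_{t\le T}\big(w_t^2+w_ta_tg_t\big).
$$

*Proof.* All sums run from $0$ to $T$. Define $\theta\in(0,1]$ by $\theta\Sigma=\sum w_tU_tg_t$. We first bound $\theta$ below.

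Let $J_t=[m_t,m_{t+1})$ and $\mu=\sum w_t\delta_{m_t}$. Let $\rho$ be the density that spreads each mass $w_t$ evenly over $J_t$. The inequality $w_t\le U_tg_t$ gives

$$
\sum w_t^2\le\theta\Sigma,\qquad \|\rho\|_2^2=\sum w_t^2/g_t\le\Sigma. \tag{7}
$$

*Step 1: smoothing.* Put

$$
B(\phi)=\sum_{s,t}w_sw_t\,\phi(m_t-m_s),\qquad B_\rho(\phi)=\iint\phi(x-y)\rho(x)\rho(y)\,dx\,dy .
$$

If $\phi$ vanishes on $(-\infty,0)$ and has finite total variation, we claim that

$$
|B(\phi)-B_\rho(\phi)|\le3\sqrt\theta\,\Sigma\operatorname{Var}(\phi). \tag{8}
$$

By the Jordan and layer-cake decompositions, it suffices to treat the indicator of an open or closed half-line with endpoint $z$. The masses that $\mu$ and $\rho$ give to a half-line differ by at most $w_s$ if its endpoint lies in $J_s$. They agree if it lies in no $J_s$. Replacing one copy of $\mu$ at a time therefore costs at most

$$
\sum_sw_s\,\mu(J_s+z)+\sum_tw_t\,\rho(J_t-z).
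$$

The intervals are disjoint and have length at most $1$, so $\sum_t\rho(J_t\pm z)^2\le\|\rho\|_2^2\le\Sigma$. For any interval $J$, the mass $\mu(J)$ is at most $\rho(J)$ plus the mass of the last atom in $J$. Hence $\sum_s\mu(J_s+z)^2\le4\Sigma$. Cauchy–Schwarz and (7) now give (8).

*Step 2: a test function.* Let $\eta=1-\bar h$ and $V=\operatorname{Var}(k)<\infty$. Set $\Lambda=(8V+4)/\eta$ and $\varepsilon_0=e^{-\Lambda}/\Lambda$. Write $\langle\cdot\rangle$ for the average over $\varepsilon\in[\varepsilon_0,1/\Lambda]$ under the probability measure $d\varepsilon/(\Lambda\varepsilon)$. Define

$$
k_\varepsilon(z)=\frac{k(z)-k(z-\varepsilon)}{\varepsilon},\qquad \phi=k+\langle k_\varepsilon\rangle-\eta h .
$$

The function $\phi$ is integrable, has finite variation and depends only on $h$. By (5),

$$
B(k)=\theta\Sigma-\sum w_ta_t,\qquad B(h)=\Sigma-\sum w_ta_t,
$$

$$
B(k_\varepsilon)=\sum w_t\,\frac{G(m_t)-G(m_t-\varepsilon)}{\varepsilon}\le\frac{\theta\Sigma}{\varepsilon}.
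$$

Since $\eta\le1$, these combine to

$$
B(\phi)\le\big[(1+1/\varepsilon_0)\theta-\eta\big]\Sigma. \tag{9}
$$

*Step 3: near-positivity.* We have $\hat k_\varepsilon(\omega)=i\omega\hat k(\omega)M(\omega\varepsilon)$, where $M(y)=(1-e^{-iy})/(iy)$. Let $\chi(\omega)=\langle\mathbf 1[|\omega|\varepsilon\le1]\rangle$. Integrate the bounds $|M(y)-1|\le|y|/2$ for $|y|\le1$ and $|M(y)|\le2/|y|$ for $|y|>1$. This gives $|\langle M(\omega\varepsilon)\rangle-\chi|\le3/\Lambda$. Since $|\omega\hat k|\le V$, Lemma 8 yields

$$
\operatorname{Re}\hat\phi\ge\chi\eta H-(1-\chi)|\hat k|-\eta|\hat h|-3V/\Lambda .
$$

If $|\omega|\le\Lambda$, then $\chi=1$ and $|\hat h|\le H$. Otherwise $|\hat k|\le V/\Lambda$ and $|\hat h|\le2/\Lambda$. In both cases,

$$
\operatorname{Re}\hat\phi\ge-(4V+2)/\Lambda=-\eta/2 .
$$

Plancherel's theorem and (7) give $B_\rho(\phi)\ge-\eta\Sigma/2$. Together with (8) and (9),

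$$
\eta/2\le(1+1/\varepsilon_0)\theta+3\operatorname{Var}(\phi)\sqrt\theta .
$$

Hence $\theta\ge\theta_0$ for some $\theta_0(h)>0$.

*Step 4: conclusion.* Let $h^*(z)=\sup_{|y-z|\le1}h(y)$, whose integral is $H+2$. For $x\in J_t$, we have $W(m_t)\le(h^**\rho)(x)$. Young's inequality gives $\sum W(m_t)^2g_t\le(H+2)^2\Sigma$. By Cauchy–Schwarz and $g_t\le1$,

$$
\theta_0\Sigma\le\sum w_tU_tg_t\le\sum w_ta_tg_t+(H+2)\Big(\Sigma\sum w_t^2\Big)^{1/2}.
$$

The last term is at most $\theta_0\Sigma/2+(H+2)^2\sum w_t^2/(2\theta_0)$, which proves the lemma. ∎

### A.3 Proof of Theorem 2

Constants written $B_1,B_2,\dots$ may depend on the chain and the rule, but not on $T$.

*(i)* For $t\ge1$, we have $a_t=\sigma'w_t$ with $\sigma'=\sigma/p$. Also $U_t\ge\frac12(w_t/g_t+a_t)$. With $v_0=1/(2C)$, Lemma 9 rearranges to

$$
\sum_{t=1}^Tw_t^2\,(1/g_t+\sigma')(g_t-v_0)\ge-B_1 .
$$

Replacing $1/g_t$ by $1/v_0$ cannot decrease a summand, whatever the sign of $g_t-v_0$. Thus $\sum_{t=1}^Tw_t^2(g_t-v_0)\ge-B_2$ for all $T$. The weights $w_t$ increase for $t\ge1$, so summation by parts gives $\sum_{t=1}^T(g_t-v_0)\ge-B_2/w_1^2$. Hence $\underline v\ge v_0$.

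*(ii), the root.* The centroid of $h(z)e^{-\alpha z}$ is continuous and strictly decreasing in $\alpha$. It starts at $\bar h$ and is at most $1/\alpha$. It therefore equals $1$ at a unique $\alpha\in[0,1]$.

*(ii), upper bound.* Tilt by $\alpha$. In this part, $h,k,H,w,G,W$ denote the tilted objects. Then $\int k=0$. Moreover $H=\int zh\ge H^2/2$, so $H\le2$. For $z\ge0$,

$$
\int_0^zk=z\int_0^\infty h(z+y)\,dy+\int_0^\infty(y-1)h(z+y)\,dy\le Hz\,h(z).
$$

Both estimates here use the ratio property. The first is $h(z+y)\le h(z)h(y)$. The second integral is non-positive because multiplying $h$ by a non-increasing factor cannot raise its centroid above $1$.

Put $Q(x)=\int_0^xG$. Summing the last display with weights $w_s$ gives $Q\le H(W-G)\le2W$. By (6), $Q'\ge\frac12(m_{t+1}-x)Q$ almost everywhere on $J_t$. Since $Q(1)>0$, integration gives

$$
\ln Q(m_T)\ge\frac14\sum_{t=1}^{T-1}g_t^2-B_3\ge\frac{(m_T-1)^2}{4T}-B_3 .
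$$

The untilted weights up to $T$ sum to at most $(1+T)e^{\lambda T}$. Hence

$$
Q(m_T)\le2W(m_T)\le2(1+T)e^{\lambda T-\alpha m_T}.
$$

Comparing the two bounds yields $\alpha\overline v+\overline v^{\,2}/4\le\lambda$.

*(ii), lower bound.* Now tilt by a fixed $\alpha'>\alpha$, and write $\tilde w_t$ for the tilted weights. The tilted centroid is below $1$. Lemma 9 and (7) give $\sum_{t\le T}\tilde w_t^2/g_t\le CP_T$, where $P_T=\sum_{t\le T}\tilde w_t^2$ and $C$ is independent of $p$. By Cauchy–Schwarz, $\sum_{t\le T}\tilde w_t^2g_t\ge P_T/C$.

Since $m_t\to\infty$, the untilted ratio $w_{t+1}/w_t$ tends to $e^\lambda$. Put $\epsilon=1-e^{-2\alpha'}$. For large $t$, convexity of the exponential gives $\tilde w_{t+1}^2\le e^{3\lambda}\tilde w_t^2(1-\epsilon g_t)$. Summing,

$$
P_T\le P_{T+1}\le B_4+e^{3\lambda}(1-\epsilon/C)P_T .
$$

For small $p$, the last coefficient is below $1$. Then $\tilde w_t$ is bounded, and so $\underline v\ge\lambda/\alpha'$. Let $p\to0$ and then $\alpha'\downarrow\alpha$. ∎

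### A.4 Geometric discounting

For SFG-L under a two-state chain, define

$$
A_t=\sum_\tau p\,\bar p^{\,\tau}e^{-\beta(m_t-m_{t-\tau})}\in(0,1].
$$

Let $\nu_t$ be the distribution on ages obtained by normalising the summands. Put $x_t=\nu_t(0)=p/A_t$. Let $R_t$ be the mean of $m_t-m_{t-\tau}$ under $\nu_t$, and let $D_t$ be the relative entropy of $\nu_t$ with respect to $(p\bar p^{\,\tau})$. These definitions and (3) give

$$
1-g_t=\frac{A_tR_t}{A_t+\sigma},\qquad A_{t+1}=p+\bar p\,e^{-\beta g_t}A_t,\qquad D_t=-\ln A_t-\beta R_t\ge0. \tag{10}
$$

Conditioned on a positive age, $\nu_{t+1}$ is $\nu_t$ shifted by one. Hence

$$
R_{t+1}=(1-x_{t+1})(R_t+g_t),\qquad D_{t+1}=\Psi(x_{t+1},D_t), \tag{11}
$$

where

$$
\Psi(x,D)=x\ln\frac xp+(1-x)\ln\frac{1-x}{\bar p}+(1-x)D .
$$

**Proof of Theorem 3.** *(i)* When $\sigma=0$, we have $R_t+g_t=1$, so (11) gives $g_{t+1}=x_{t+1}$. By (10), for $t\ge1$,

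$$
g_{t+1}=f(g_t),\qquad f(x)=\frac{x}{x+\bar p\,e^{-\beta x}} .
$$

The map $f$ is increasing. Its denominator is convex, below $1$ at $0$ and above $1$ at $1$. It therefore crosses $1$ exactly once, at $v_*$, and every orbit in $(0,1]$ converges to $v_*$.

*(ii)* We may assume $\beta>1$. Fix $\beta'\in(1,\beta)$. Put $Z_t=\sum_{s=1}^te^{\beta m_s}$, and let $\bar m_t$ be the mean of $m_1,\dots,m_t$ with weights $e^{\beta m_s}$. In (3), the extra factor $\pi_{t-s}$ is non-decreasing in $s$. The terms with $s\le0$ have total normalised weight at most $e^{-\beta m_t}/\pi_0$. Therefore

$$
m_{t+1}\ge1+\bar m_t-m_te^{-\beta m_t}/\pi_0 ,
$$

and $y_t:=\beta(m_{t+1}-\bar m_t)\ge\beta'$ for large $t$.

Let $r_t=e^{\beta\bar m_t}/Z_t$ and $z_t=e^{\beta m_{t+1}}/Z_{t+1}$. Then

$$
\frac{z_t}{1-z_t}=r_te^{y_t},\qquad r_{t+1}=r_t(1-z_t)e^{z_ty_t}.
$$

With $r_t$ fixed, $\ln r_{t+1}$ has derivative $y_tz_t(1-z_t)$ in $y_t$, which is positive for $y_t>0$. Define $\xi_t\le z_t$ by $\xi_t/(1-\xi_t)=r_te^{\beta'}$. Lowering $y_t$ to $\beta'$ gives

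$$
\xi_{t+1}\ge\frac{\xi_t}{\xi_t+e^{-\beta'\xi_t}} .
$$

The map on the right is increasing, and its positive orbits converge to $\zeta(\beta')$. So $\liminf z_t\ge\zeta(\beta')$. Since $Z_{t+1}/Z_t=1/(1-z_t)$ and $Z_t\le te^{\beta m_t}$,

$$
\beta\underline v\ge-\ln\big(1-\zeta(\beta')\big)=\beta'\zeta(\beta').
$$

Let $\beta'\uparrow\beta$. Finally, every limit point of $v_*$ as $p\to0$ solves $v=1-e^{-\beta v}$ and is at least $\zeta(\beta)$. It therefore equals $\zeta(\beta)$. ∎

**Proof of Corollary 4.** The argument for Proposition 1 gives (3) with weights $\pi_\tau\gamma^{\min(\tau,t)}$. Let $\omega_\tau\propto\pi_\tau\gamma^\tau$ be normalised, and put $v=1/(1+\sum\tau\omega_\tau)$. Then $e_t=m_t-vt$ satisfies

$$
e_{t+1}=\sum_{\tau\le t}\omega_\tau e_{t-\tau}+O\big((t+1)\gamma^t\big).
$$

So $e_t$ is bounded and the speed is $v$. Since $\pi$ is non-increasing, $\sum\tau\omega_\tau\le\gamma/(1-\gamma)$. Under i.i.d. outages, $\omega$ is geometric with ratio $\bar p\gamma$. The comparisons follow from Theorem 3. ∎

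**Proof of Theorem 5.** Here $\sigma=b\bar p-1$ increases to $b-1$ as $p\to0$. The condition $\beta\le\beta_c(b)$ is equivalent to $\beta+2\sqrt{\beta(b-1)}\le1$.

*(i)* Let $A=\sqrt{\beta(b-1)}<1$ and $\alpha=\beta A/(1-A)$. Direct integration gives

$$
\int_0^\infty\big(k(y)+\sigma\big)e^{-\alpha y}dy=\frac{A}{\alpha\beta}\Big(\beta-1+A+\frac{\beta\sigma}{A}\Big)\le0 .
$$

It follows that, for $z\ge0$,

$$
K(z):=\int_0^z\big(k(y)+\sigma\big)e^{-\alpha y}dy\le\int_z^\infty ye^{-(\alpha+\beta)y}dy\le\beta^{-2}e^{-\alpha z}.
$$

Since $a_t=\sigma\sum_{s\le t}w_s$, Lemma 7 shows that $\sum_{m_s\le x}w_s\big(k(x-m_s)+\sigma\big)\ge0$ for every $x\geq 0$. Multiply by $e^{-\alpha x}$ and integrate over $[0,m_T]$. The interval $[0,1]$ contributes a positive constant, so

$$
0<K(1)\le\sum_{s\le T}w_se^{-\alpha m_s}K(m_T-m_s)\le\beta^{-2}e^{\lambda T-\alpha m_T}.
$$

Thus $\overline v\le\lambda/\alpha=O(p)$.

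*(ii)* Take $p$ small. All constants below depend only on $b$ and $\beta$. By (10),

$$
1-g_t\le\frac{A_t\ln(1/A_t)}{\beta\sigma}.
$$

Choose a constant $A_*>0$ such that $A_t\le A_*$ implies $g_t\ge1/2$. If $A_t\le A_*$ at some time, then $A_{t+1}\le p+e^{-\beta/2}A_t\le A_*$, and this persists. Hence $\limsup A_t=O(p)$ and $\underline v\ge1-O(p\ln(1/p))$.

It remains to exclude that $A_t>A_*$ for all $t$. In that case, $p\le x_t/(1-x_t)\le2p/A_*$. The identity $(1-x_{t+1})A_{t+1}=\bar pe^{-\beta g_t}A_t$ then telescopes to $\overline v=O(p)$. On the other hand, (10) and (11) give

$$
(1-x_t)(D_t-D_{t-1})=(1-x_t)\ln\frac{1-x_t}{\bar p}+\beta x_tR_t\ge x_t(A_t-1+\beta R_t),
$$

where we used $y\ln(y/z)\ge y-z$ and $p=x_tA_t$. Substituting $R_t=(1-g_t)(1+\sigma/A_t)$,

$$
A_t-1+\beta R_t\ge\beta-1+2\sqrt{\beta\sigma}-C_1g_t\ge\epsilon-C_1g_t
$$

for a constant $\epsilon>0$. Hence $D_t-D_{t-1}\ge p(\epsilon-C_2g_t)$. Since $\overline v=O(p)$, this forces $D_t\to\infty$ for small $p$. That contradicts $D_t\le\ln(1/A_*)$. ∎

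### A.5 Proof of Theorem 6

Here $o(1)$ denotes convergence to zero in probability as $N\to\infty$, uniformly in $t$. Let $\mathcal A$ be the set of clients available in round $t$. In this proof,

$$
Z_t=\sum_je^{\beta n_j^t},\qquad \mu_t(j)=e^{\beta n_j^t}/Z_t,\qquad x_t=\mu_{t+1}(\mathcal A).
$$

For $i\in\mathcal A$, let $Y_i$ be the mean of $e^{\beta n_j^t}$ over $S_i$. Let $I_i$ be the relative entropy of $(w_{ij})_j$ with respect to the uniform law on $S_i$. Taking logarithms of the weights shows that

$$
e^{\beta n_i^{t+1}}=e^{\beta+I_i}\,Y_i. \tag{12}
$$

In particular, $n_i^{t+1}\ge n_j^t-\beta^{-1}\ln N$ for every $j\in S_i$. The largest count rises by at most $1$ per round, so

$$
-\ln N\le\ln(Z_{t+1}/Z_t)\le\beta+\ln\big(N\max_j\mu_t(j)\big). \tag{13}
$$

*Step 1: reduction to $Z_t$.* Let $R$ be the time since the start of the latest block of $N$ rounds with every client available, or $R=t$ if there is none. For fixed $N$, its mean is bounded in $t$. Connectivity and the bounds above give $\max_jn_j^t-n_i^t\le R(1+\beta^{-1}\ln N)$. Hence $\beta\,\mathbb En_i^t-\mathbb E\ln Z_t$ is bounded in $t$, and it suffices to estimate $\mathbb E\ln(Z_{t+1}/Z_t)$.

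*Step 2: no client dominates.* Fix $\epsilon\in(0,1/2)$ with $e^\beta(1-\epsilon)\ge1+\epsilon$. Call a round *good* if each closed neighbourhood contains $(1\pm\epsilon)p(d+1)$ available clients. In a good round, summing (12) with $I_i\ge0$ shows that $Z_{t+1}\ge Z_t$.

Let $j$ have the largest count in $\mathcal A$. For $i\in S_j$, put $w=w_{ij}$. Then $Y_i=e^{\beta n_j^t}/(w|S_i|)$ and $I_i\ge w\ln|S_i|-\ln2$. Using $e^y\ge y$ in (12),

$$
e^{\beta n_i^{t+1}}\ge e^{\beta(n_j^t+1)}\,\frac{\ln|S_i|}{2|S_i|}.
$$

Sum over $i\in S_j$, and note that no new count exceeds $n_j^t+1$. Every client that trains in a good round therefore has $\mu_{t+1}$-mass $O(1/\ln d)$.

With probability $1-O(1/N)$, the last $\lceil2\ln N/p\rceil$ rounds are good and every client was available in one of them. If these rounds reach back before round $0$, we use $\mu_0\equiv1/N$ for clients that have not yet trained. The mass of an offline client cannot grow in a good round. So on this event, $\max_j\mu_t(j)=O(1/\ln d)$. By Chebyshev's inequality, every set $E$ determined before round $t$ satisfies

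$$
\mu_t(E\cap\mathcal A)=p\,\mu_t(E)+o(1). \tag{14}
$$

*Step 3: an entropy recursion.* Fix $r$, and truncate ages at $r$. Let $\nu$ be the law of the truncated age under $\mu_t$. Let $D_t^r$ be its relative entropy with respect to the truncated law $\pi^r$ of $\pi$. This quantity is bounded for fixed $r$, and $D_t^0=0$.

Let $\nu_i$ be the law of the truncated age under the weights of receiver $i$. The unweighted histograms converge to $\pi^r$ in all candidate sets simultaneously. The data-processing inequality therefore gives $I_i\ge\mathrm{KL}(\nu_i\|\pi^r)-o(1)$, uniformly in $i$.

All candidate sets have size $(1+o(1))pd$, and $j\in S_i$ if and only if $i\in S_j$. By (14), $\sum_{i\in\mathcal A}Y_i=(p+o(1))Z_t$, and the $Y_i$-weighted mixture of the $\nu_i$ is $\nu+o(1)$. Apply convexity of the exponential and of relative entropy to (12). This gives

$$
x_t\ge X(D_t^r)-o(1),\qquad\text{where}\quad\frac{X(D)}{1-X(D)}=\frac{p}{\bar p}\,e^{\beta+D}.
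$$

By (14), the offline clients also have truncated age law $\nu+o(1)$ under $\mu_t$. Their ages increase by one, while the others reset to zero. The chain rule gives

$$
D_{t+1}^{r+1}=\Psi(x_t,D_t^r)+o(1).
$$

*Step 4: comparison.* The function $\Psi$ is non-decreasing in $D$. For $x\ge X(D)$,

$$
\partial_x\Psi=\ln\frac{x\bar p}{(1-x)p}-D\ge\beta>0 .
$$

So $\Phi(D)=\Psi(X(D),D)$ is non-decreasing, and $D_{t+1}^{r+1}\ge\Phi(D_t^r)-o(1)$. Substitution gives $\Phi(D)=\ln(x/p)-\beta(1-x)$ at $x=X(D)$. Hence $X\circ\Phi=f\circ X$, with $f$ as in the proof of Theorem 3. Iterating $r$ times, we obtain

$$
x_t\ge f^{r}(X(0))-o(1)\qquad(t\ge r).
$$

Offline counts do not change, so $(1-x_t)Z_{t+1}=(\bar p+o(1))Z_t$. The increment $\ln(Z_{t+1}/Z_t)$ is non-negative in good rounds. By (13), the other rounds contribute $O(\ln N/N)$ to its mean. We may therefore take expectations, let $N\to\infty$ and then let $r\to\infty$. The resulting lower bound is $\ln(\bar p/(1-v_*))=\beta v_*$.

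*Step 5: complete graphs.* All available clients now obtain the same count. On the event of Step 2, this gives $\max_j\mu_t(j)\le2/(pN)$. Put $D_t=\sum_j\mu_t(j)\ln(N\mu_t(j))$. Each summand is $O(1/N)$ on that event, so by Chebyshev's inequality the sum over $\mathcal A$ is $pD_t+o(1)$. Thus, for $i\in\mathcal A$,

$$
\beta n_i^{t+1}=\beta+\ln(Z_t/N)+D_t+o(1).
$$

It follows that $x_t=X(D_t)+o(1)$ and $D_{t+1}=\Psi(x_t,D_t)+o(1)$. Hence $x_{t+1}=f(x_t)+o(1)$, and $x_t\le f^r(1)+o(1)$ for $t\ge r$.

By (13), the increment of $\ln Z_t$ is at most $\beta+\ln(2/p)$ on the event of Step 2, and at most $\beta+\ln N$ off it. Taking expectations, then $N\to\infty$ and $r\to\infty$, gives the matching upper bound $\beta v_*$. ∎
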